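\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\VV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\mean}{\mathrm{mean}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A globally optimal diffusion for hyperedge variance regularization,\\
and the sharp range of exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to learn from a few labels on a hypergraph is to penalize, on each hyperedge, the deviation of the node embeddings from their $p$-power mean. Prokopchik, Benson and Tudisco proposed a normalized version of this loss and stated that their diffusion, HyperND, converges to its global minimum. However, we show that for every $p\ne1$ the limit of HyperND can fail to be a stationary point. Here, we give a diffusion that does converge to the unique global minimum, at an explicit geometric rate, and we determine the exponents for which this is possible. With the original normalization, our method solves the problem on all hypergraphs for $p\in\{1,2\}$, and on all uniform hypergraphs for $1\le p\le2$. Both ranges are sharp: for every other real $p$, and every regularization strength, the optimal value is NP-hard to approximate. The obstruction lies in the normalization alone. After a small change to it, the same diffusion is globally optimal for every $p\ge1$ on every hypergraph.
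\end{abstract}

\section{Introduction}

Label spreading on graphs and hypergraphs is both an algorithm and a model \cite{zhou2004,zhou2007}. The algorithm repeatedly averages values along edges. The model is a regularized loss, which the limit of the averaging minimizes exactly. This link tells us what the output means and what the parameters control.

Nonlinear diffusions aim to keep the link while replacing the average with a more flexible aggregation. In the HyperND method of Prokopchik, Benson and Tudisco \cite{pbt}, which builds on \cite{tbp}, each hyperedge computes a power mean of its nodes, and the embedding is rescaled after each step. Their main result \cite[Theorem 4.1]{pbt} has two parts. The first says that the iteration converges to a unique positive limit. The second says that this limit globally minimizes a generalized variance loss on the nonconvex set of normalized embeddings. It turns out that the second part is false, already on a single edge. This leaves open whether the optimization problem has a unique solution, and whether any efficient method can find one.

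Here, we settle the problem for power means, the family used in all the experiments of \cite{pbt}. We add a damping term and a correction term to HyperND, and we prove that the resulting diffusion converges geometrically to the unique global minimizer (Theorem~\ref{thm:main}). We also prove that the remaining exponents are intractable (Theorem~\ref{thm:hard}). Table~\ref{tab:summary} shows the resulting classification. Finally, if the normalization weights hyperedges by their size and caps its exponent at $2$, our guarantee holds for all $p\ge1$ and all hypergraphs, with the loss unchanged.

\begin{table}[h]
\centering
\caption{The optimization problem of \cite[Theorem 4.1]{pbt} for the $p$-power mean. ``Solved'' means that the minimizer is unique and Algorithm~\ref{alg} converges to it geometrically.}
\label{tab:summary}
\medskip
\begin{tabular}{lccccc}
\toprule
 & $p<1$ & $p=1$ & $1<p<2$ & $p=2$ & $p>2$\\
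\midrule
uniform hypergraphs & NP-hard & solved & solved & solved & NP-hard\\
all hypergraphs & NP-hard & solved & NP-hard & solved & NP-hard\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem set-up}

We are given a hypergraph $H=(V,E)$ with weights $w(e)>0$ and degrees $\delta_i=\sum_{e\ni i}w(e)>0$. We write $D$ for the diagonal degree matrix and $r\ge2$ for an upper bound on the hyperedge sizes. The hypergraph is uniform if all hyperedges have the same size. As in \cite{pbt}, labels and features form an entrywise positive matrix $U$ with one row per node, and we seek an embedding $F\ge0$ of the same shape.

Means are taken column by column. We may therefore regard a matrix as a single vector on a disjoint union of copies of $H$, one copy per column. We do so throughout, and we use the variables
\[
x=D^{-1/2}F,\qquad u=D^{-1/2}U,\qquad \langle x,z\rangle=\sum_i\delta_ix_iz_i .
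\]
Norms $\|\cdot\|$ and gradients refer to this scalar product, so $\|x\|$ is the Frobenius norm of $F$.

For real $p$, let $\mean_p(x_e)=(|e|^{-1}\sum_{i\in e}x_i^p)^{1/p}$, extended by continuity to $p=0$ and to vectors with zero entries. We abbreviate $\mu_e=\mean_p(x_e)$ and $m_e=\mean_1(x_e)$. For $\alpha\in(0,1)$ and $\lambda=\alpha/(1-\alpha)$, the loss of \cite{pbt} is
\[
\ell(x)=\|x-u\|^2+\lambda\,\Omega(x),\qquad
\Omega(x)=\sum_{e\in E}w(e)\sum_{i\in e}\big(x_i-\mu_e(x)\big)^2 .
\]
We consider normalizations of the form
\begin{equation}\label{eq:phi}
\varphi(x)^2=\sum_{e\in E}w(e)\,|e|\,c_e\,\mean_q(x_e)^2,\qquad \frac1r\le c_e\le1 .
\end{equation}
After scaling $U$ so that $\varphi(u)=1$, the problem is
\begin{equation}\label{eq:P}
\min_x\ \ell(x)\qquad\text{subject to}\quad x\ge0,\quad \varphi(x)=1. \tag{P}
\end{equation}
We call $q=p$, $c_e=1/|e|$ the \emph{original normalization}. It gives the problem in \cite[Theorem 4.1]{pbt}, up to a factor $2$ in $\varphi$ that only rescales the solution.

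\section{Background and related work}

\subsection{Normalized nonlinear diffusions}

In our variables, HyperND is the iteration
\begin{equation}\label{eq:hnd}
z=\alpha\LL(x^{(k)})+(1-\alpha)u,\qquad x^{(k+1)}=\frac z{\varphi(z)},
\qquad\text{where}\quad \LL(x)_i=\frac1{\delta_i}\sum_{e\ni i}w(e)\mu_e(x).
\end{equation}
Iterations of this kind are studied with nonlinear Perron--Frobenius theory \cite{tbp}. Later work gives linear rates for related classes of maps \cite{lins,sittoni}. Those results concern fixed points and do not identify them with minimizers of \eqref{eq:P}. Wang et al.\ \cite{wang} list the deviation from a power mean among standard hyperedge potentials. They point out that gradients of symmetric potentials generally send different messages to different nodes of a hyperedge. Our correction term is a message of this kind.

\subsection{Convex regularization and hidden convexity}

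Efficient algorithms are known for convex cut-based and norm-based hypergraph regularizers \cite{hein,ameranis,yoshida}. They do not address a nonconvex constraint such as $\varphi(x)=1$. Our analysis relies instead on \emph{hidden convexity}: an energy may be convex in the variables $x^s$ for some $s>1$. Brasco and Franzina \cite{bf} develop this principle, which they trace to Benguria, and use it to show that positive critical points are global minimizers. We use their discrete inequality and a convexity lemma of Lata{\l}a and Oleszkiewicz \cite{lo}. General methods for constrained problems with hidden convexity are given in \cite{fhlw}, where it is also shown that incompatible changes of variables can lead to NP-hardness. Our rate follows the familiar pattern of combining a descent estimate with a Polyak--{\L}ojasiewicz inequality \cite{kns}. We are not aware of an earlier valid global guarantee, or hardness result, for \eqref{eq:P} with $p\ne1$.

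\section{Global minimization of the hyperedge variance}

We start from the gradients of the two functions in \eqref{eq:P}. For $x>0$,
\begin{equation}\label{eq:grad}
\begin{aligned}
\tfrac12\nabla\Omega(x)_i&=x_i-\LL(x)_i+\frac1{\delta_i}\sum_{e\ni i}w(e)(\mu_e-m_e)\Big(\frac{x_i}{\mu_e}\Big)^{p-1},\\
\tfrac12\nabla(\varphi^2)(x)_i&=\frac1{\delta_i}\sum_{e\ni i}w(e)\,c_e\,\mean_q(x_e)^{2-q}\,x_i^{q-1}.
\end{aligned}
\end{equation}
Neither of the two sums appears in \eqref{eq:hnd}. Our method includes both.

\subsection{Nonlinear diffusion method}

Let $p\ge1$ and $q=\min\{p,2\}$. At a feasible point $x$, we estimate the Lagrange multiplier by
\begin{equation}\label{eq:nu}
\nu=(1-\alpha)\langle x,x-u\rangle+\alpha\,\Omega(x),
\end{equation}
and we collect the two sums in the coefficients
\begin{equation}\label{eq:beta}
\beta_i(x)=\frac1{\delta_i}\sum_{e\ni i}w(e)\Big[\alpha(\mu_e-m_e)\,\mu_e^{1-p}x_i^{p-q}-\nu c_e\,\mu_e^{2-q}\Big],
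\end{equation}
where zeroth powers equal $1$. Each node then minimizes a function of one variable, as shown in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Corrected nonlinear hypergraph diffusion}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $H$; $p\ge1$; $\alpha\in(0,1)$; $u>0$ and $x^{(0)}>0$ with $\varphi(u)=\varphi(x^{(0)})=1$.
\STATE $q\gets\min\{p,2\}$, \quad $\tau\gets16pr^2$
\FOR{$k=0,1,2,\dots$}
\STATE Compute $\nu$ and $\beta$ at $x^{(k)}$ from \eqref{eq:nu} and \eqref{eq:beta}
\STATE $a\gets\alpha\LL(x^{(k)})+(1-\alpha)u+\tau x^{(k)}$
\STATE $z_i\gets\arg\min_{t\ge0}\ (1+\tau)t^2-2a_it+\frac2q\beta_it^q$ \quad for every $i$
\STATE $x^{(k+1)}\gets z/\varphi(z)$
\ENDFOR
\STATE \textbf{Output:} the embeddings $F^{(k)}=D^{1/2}x^{(k)}$.
\end{algorithmic}
\end{algorithm}

For $p\ge2$ the update is $z_i=a_i/(1+\tau+\beta_i)$. For $p=1$ it is $z_i=\max\{0,a_i-\beta_i\}/(1+\tau)$. For $1<p<2$, $z_i$ is the unique positive root of $(1+\tau)t+\beta_it^{p-1}=a_i$. Setting $\tau=0$ and $\beta=0$ would give back \eqref{eq:hnd}.

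\subsection{Relation with HyperND}

The proof in \cite{pbt} uses the identity $\nabla\langle x,\LL(x)\rangle=2\LL(x)$. Euler's theorem gives $\LL'(x)x=\LL(x)$, but the identity needs the same relation for the adjoint of $\LL'(x)$. The next proposition shows that the conclusion itself fails. It also identifies a loss that HyperND does minimize, in which squares are replaced by the Bregman-type divergence
\[
d_p(s,t)=\frac p{p+1}s^{p+1}-s^pt+\frac1{p+1}t^{p+1}\ge0 .
\]

\begin{proposition}\label{prop:hnd}
Let $\alpha\in(0,1)$, and let $x>0$ be a fixed point of \eqref{eq:hnd} with the original normalization.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $p\ne1$, $H$ is a single edge and $U$ is a multiple of $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$, then $x$ is not a stationary point of \eqref{eq:P}.
\item If $p>0$, then for any $H$ and $U>0$, $x$ is the unique minimizer of
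\[
\sum_i\delta_id_p(z_i,u_i)+\lambda\sum_ew(e)\sum_{i\in e}d_p\big(z_i,\mu_e(z)\big)
\]
among all $z\ge0$ with $\sum_i\delta_iz_i^{p+1}=\sum_i\delta_ix_i^{p+1}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:hnd}.

\subsection{Convergence}

Our main result is that Algorithm~\ref{alg} solves \eqref{eq:P} globally. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $p\ge1$, $\alpha\in(0,1)$, and let $\varphi$ be as in \eqref{eq:phi} with $q=\min\{p,2\}$. Let $U>0$ be scaled so that $\varphi(u)=1$, and put $\kappa=(1-\alpha)\min_{ij}U_{ij}$. Assume at least one of the following:
\begin{enumerate}[label=(\Alph*),noitemsep]
\item $(2-p)(r^{1-1/p}-1)\le1$;
\item the numbers $c_e$ are all equal.
\end{enumerate}
Then \eqref{eq:P} has a unique solution $x_\star$, which is positive if $p>1$. From every positive feasible starting point, the iterates of Algorithm~\ref{alg} satisfy
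\[
\ell(x^{(k+1)})-\ell(x_\star)\le\rho\,\big(\ell(x^{(k)})-\ell(x_\star)\big),\qquad
\|x^{(k)}-x_\star\|^2\le\frac{8r^3}\kappa\,\rho^k,\qquad
\rho=1-\frac{\kappa^2}{1800\,p\,r^4}.
\]
Moreover, if we set $\nu=0$ and omit the rescaling, then on any hypergraph the iterates converge to the unique minimizer of $\ell$ over $x\ge0$, and each step multiplies the excess loss by at most $1-(1-\alpha)/(60pr^2)$.
\end{theorem}

Condition (A) always holds for $p=1$ and for $p\ge2$. With the original normalization, (B) holds on uniform hypergraphs. This gives the positive entries of Table~\ref{tab:summary}. With $c_e=1$, the theorem applies to every $p\ge1$ and every hypergraph.

Condition (A) also holds for all $p\in(1,2)$ when $r\le19$. Indeed, it reads $\log r\le\frac p{p-1}\log(1+\frac1{2-p})$. Since $\log(1+1/s)\ge2/(2s+1)$, the right side is at least $2/(7-2p-5/p)\ge2/(7-2\sqrt{10})>\log19$.

\subsection{Sharpness}

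With the original normalization, the ranges of exponents above cannot be enlarged unless $\mathrm P=\mathrm{NP}$. The proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Fix a real $p\notin\{1,2\}$ and $\alpha\in(0,1)$, and use the original normalization. There are constants $r$ and $\ep>0$ such that it is NP-hard to approximate the optimal value of \eqref{eq:P} within additive error $\ep$, given rational weights and a positive rational input $U$ with one column, which is then normalized. If $p<1$ or $p>2$, this holds for $r$-uniform hypergraphs. If $1<p<2$, it holds for hypergraphs with hyperedges of sizes $2$ and $r$.
\end{theorem}

\subsection{Algorithm details and limitations}

Like HyperND, one step of Algorithm~\ref{alg} takes a constant number of passes over the incidences of $H$ for each column. For $1<p<2$ it also solves one scalar equation per entry. An excess loss of $\ep$ is reached after $O\big(pr^4\kappa^{-2}\log\frac r{(1-\alpha)\ep}\big)$ steps, counted in exact arithmetic. The hard instances of Theorem~\ref{thm:hard} have $1/\kappa$ polynomial in their size, so the two theorems concern the same regime.

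The rate for \eqref{eq:P} deteriorates when $U$ has very small entries, and we have not optimized $\tau$ or the constants. Our results concern power means, and not every homogeneous aggregation allowed in \cite{pbt}; by Theorem~\ref{thm:hard}, no efficient method covers that whole class unless $\mathrm P=\mathrm{NP}$. The hardness proof uses large, though constant, hyperedges and does not decide the case of graphs. We make no claim about classification accuracy.

\appendix

\section{On the limit of HyperND}\label{app:hnd}

We prove Proposition~\ref{prop:hnd}. A fixed point satisfies $\alpha\LL(x)+(1-\alpha)u=\gamma x$ for some $\gamma>0$.

(a) The two columns give two disjoint edges $e,e'$, with $u$ constant on $e$ and not on $e'$. As $\LL(x)$ is constant on each edge, $x$ is also constant on $e$ and not on $e'$. Suppose that $(1-\alpha)\nabla\ell(x)=\nu\nabla(\varphi^2)(x)$ for some $\nu$. By \eqref{eq:grad} and the fixed point equation, on each of the two edges we have
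\[
(\gamma-1)(x_i/\mu)^{2-p}=\alpha(1-m/\mu)-\nu/2 .
\]
If $p=2$, the left side equals $\gamma-1$ on both edges. If $p\ne2$, the two different entries on $e'$ force $\gamma=1$, and the left side vanishes on both edges. Either way $m_{e'}/\mu_{e'}=m_e/\mu_e=1$. This is impossible for a nonconstant vector when $p\ne1$.

(b) We have $\sum_{i\in e}d_p(z_i,\mu_e)=\frac p{p+1}(\sum_{i\in e}z_i^{p+1}-|e|\mu_e^{p+1})$. On the constraint set, the objective is therefore a constant minus
\[
J=\sum_i\delta_iu_iz_i^p+\frac{\lambda p}{p+1}\sum_ew(e)|e|\,\mu_e(z)^{p+1}.
\]
In the variables $y=z^{p+1}$ the constraint is linear. The first sum is strictly concave, and $\mu_e^{p+1}=\mean_{p/(p+1)}(y_e)$ is concave. At $z=x$,
\[
\frac{\partial J}{\partial y_i}=\frac p{p+1}\,\delta_i\,\frac{u_i+\lambda\LL(x)_i}{x_i}=\frac{p\gamma}{(p+1)(1-\alpha)}\,\delta_i .
\]
So $x$ satisfies the Lagrange condition and is the unique maximizer of $J$. \qed

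\section{Proof of Theorem \ref{thm:main}}\label{app:main}

On a fixed hyperedge we drop the index $e$, write $\EE$ for the average over its nodes, and set
\[
\VV=\EE(x-\mu)^2=\EE x^2-2m\mu+\mu^2=\EE(x-m)^2+(\mu-m)^2 .
\]
Thus $\Omega=\sum_ew(e)|e|\VV_e$. For $p,q\ge1$, both $\Omega$ and $\varphi^2$ are continuously differentiable on the closed orthant. Put
\[
b=(1-\alpha)u,\qquad f=(1-\alpha)\ell,\qquad Q=(1-\alpha)\|\cdot\|^2+\alpha\Omega,\qquad L_\nu=f-\nu\varphi^2 .
\]
Then $f=Q-2\langle b,\cdot\rangle+\text{const}$, and \eqref{eq:nu} reads $\nu=Q(x)-\langle b,x\rangle$.

Since $1\le q\le2$, the function $\varphi$ is the restriction of a norm, and comparing $\ell^q$ and $\ell^2$ norms on each hyperedge gives $\varphi(x)\le\|x\|\le r^{1/q}\varphi(x)$. Also $\VV\le\EE x^2+\mu^2$, where $\mu^2\le\EE x^2$ if $p\le2$ and $\mu^2\le r\,\EE x^2$ if $p>2$. Hence every feasible $x$, including $u$, satisfies
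\begin{equation}\label{eq:bounds}
\|x\|\le r,\qquad \Omega(x)\le2r^2,\qquad 0\le f(x)\le2r^2,\qquad |\nu|\le2r^2 .
\end{equation}

The scalar problems in Algorithm~\ref{alg} are strictly convex in $t^q$, because $a_i>0$. They are coercive, because $\beta_i\ge-2r^2>-\tau$ when $q=2$. So $z$ is well defined, and $z>0$ if $p>1$.

\subsection{Hidden convexity}

Call a function $G$ on the orthant \emph{$s$-convex} if $y\mapsto G(y^{1/s})$ is convex.

\begin{lemma}\label{lem:convex}
On a hyperedge of size at most $r$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\VV$ and $\mean_q^2$ are convex;
\item $-\mean_q^2$ is $2$-convex, and so is $\VV$ if (A) holds;
\item if $1\le p\le2$, then $\VV$, $\mu^2$ and $\EE x^2-\mu^2$ are $p$-convex.
\end{enumerate}
\end{lemma}

Part (iii) follows from \cite[Proposition 4.1]{bf} and \cite[Lemma 4]{lo}. We include the short argument.

\begin{proof}
(i) The functions $\mu-m$ and $\mean_q$ are nonnegative and convex, so their squares are convex. So is $\EE(x-m)^2$.

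For the other parts, it is enough to work in the open orthant. Consider a curve along which $x^s$ is affine, and write $x'=x\xi$ at a given point. Then $(x^j)''=j(j-s)x^j\xi^2$ for every real $j$. By homogeneity we may assume $\mu=1$ at that point, so that
\begin{equation}\label{eq:second}
\mu'=\EE x^p\xi,\qquad \mu''=(p-s)\,\EE x^p\xi^2+(1-p)(\mu')^2 .
\end{equation}

(ii) In the variables $y=x^2$, the function $\mean_q(x)^2=\mean_{q/2}(y)$ is concave. The function $\VV$ is one-homogeneous in $y$, so its Hessian annihilates $y$. We may thus subtract a constant from $\xi$ and assume $\mu'=0$. Then \eqref{eq:second} with $s=2$ gives
\[
\tfrac12\VV''=-m''+(1-m)\mu''=\EE\Big[x\xi^2\big(1-(2-p)(1-m)x^{p-1}\big)\Big].
\]
Since $m\le1$, this is nonnegative for $p\ge2$. For $1\le p<2$, let $T=\max_ix_i^{p-1}\le r^{1-1/p}$. From $1=\EE x^p\le Tm$ we get $(1-m)x_i^{p-1}\le T-1$. So (A) gives $\VV''\ge0$.

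(iii) In the variables $y=x^p$, the function $\mu^2=(\EE y)^{2/p}$ is convex. For $\theta\in[0,1]$, let $x=((1-\theta)v^p+\theta z^p)^{1/p}$. Then $\mu(x)=((1-\theta)\mu(v)^p+\theta\mu(z)^p)^{1/p}$, and the reverse triangle inequality gives
\[
|x_i-\mu(x)|^p\le(1-\theta)|v_i-\mu(v)|^p+\theta|z_i-\mu(z)|^p .
\]
Applying the convex function $t^{2/p}$ and averaging shows that $\VV$ is $p$-convex. Finally, \eqref{eq:second} with $s=p$ gives
\[
(\EE x^2-\mu^2)''=2(2-p)\big(\EE x^2\xi^2-(\EE x^p\xi)^2\big).
\]
This is nonnegative by Cauchy--Schwarz, since $2p-2\le p$ implies $\EE x^{2p-2}\le1$.
\end{proof}

The Lagrangian need not be convex. The next lemma shows that it nevertheless has a global quadratic lower bound at every nearly stationary point, whatever the multiplier.

\begin{lemma}\label{lem:support}
Assume (A) or (B), and let $\nu\in\RR$. Suppose that $z\ge0$, $\|z\|\le2r$, and $\frac12\nabla L_\nu(z)=v+g$, where $v\ge0$, $\langle v,z\rangle=0$ and $\|g\|<\kappa/2$. Then, with $\gamma=\kappa/(4r)$,
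\[
L_\nu(x)\ge L_\nu(z)+2\langle g,x-z\rangle+\gamma\|x-z\|^2\qquad\text{for all }x\ge0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bounds}, $\kappa\le(1-\alpha)r$, so $\theta=1-\alpha-\gamma$ is positive. Let $G=\theta\|\cdot\|^2+\alpha\Omega-\nu\varphi^2$, so that $L_\nu=G+\gamma\|\cdot\|^2-2\langle b,\cdot\rangle+\text{const}$. Every vector $h$ satisfies $|h_i|\le\|h\|/\sqrt{\delta_i}\le\|h\|b_i/\kappa$. Hence $|g_i|<b_i/2$ and $\gamma z_i\le b_i/2$, and
\[
\tfrac12\nabla G(z)=v+g+b-\gamma z>0 .
\]
As $\langle v,x-z\rangle\ge0$, it suffices to prove that $\nabla G(z)>0$ implies
\begin{equation}\label{eq:tangent}
G(x)\ge G(z)+\langle\nabla G(z),x-z\rangle\qquad\text{for all }x\ge0 .
\end{equation}
By continuity of $\nabla G$, we may assume $z>0$ in proving this implication.

We claim that $G$ is $s$-convex for some $s\ge1$. If $\nu\le0$, Lemma~\ref{lem:convex}(i) gives $s=1$. If $\nu>0$ and (A) holds, Lemma~\ref{lem:convex}(ii) gives $s=2$. Otherwise $1<p=q<2$ and $c_e=c$ for all $e$, and we write
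\[
G=G_0+(\theta-\nu c)\sum_ew(e)|e|\mu_e^2,\qquad
G_0=\sum_ew(e)|e|\big[\theta(\EE_ex^2-\mu_e^2)+\alpha\VV_e\big].
\]
By Lemma~\ref{lem:convex}(iii), $\widetilde G_0(y)=G_0(y^{1/p})$ is convex. It vanishes on multiples of $\one$, so $\widetilde G_0((1-\ep)y+t\one)\le(1-\ep)\widetilde G_0(y)$ for $t\ge0$. Letting $\ep\to0$ shows that $\widetilde G_0$ is nonincreasing in the direction $\one$. If $\theta<\nu c$, the same would hold for $G(y^{1/p})$, contradicting $\nabla G(z)>0$. Thus $\theta\ge\nu c$ and $G$ is $p$-convex. This proves the claim.

The tangent inequality in the variables $x^s$ now reads
\[
G(x)-G(z)\ge\sum_i\delta_i\,\nabla G(z)_i\,\frac{x_i^s-z_i^s}{sz_i^{s-1}} .
\]
Each fraction is at least $x_i-z_i$ and each coefficient is positive. This gives \eqref{eq:tangent}.
\end{proof}

\subsection{The separable model}

For $1<p<2$, the gradient of $L_\nu$ need not be Lipschitz near the boundary of the orthant. Keeping the term $t^q$ in the update removes this difficulty. Fix an iterate $x$ and a number $\nu$ with $|\nu|\le2r^2$, put $C=pr^2$, and define
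\[
P(z)=\sum_i\delta_i\Big[z_i^2-2\big(b_i+\alpha\LL(x)_i\big)z_i+\frac2q\beta_i(x)z_i^q\Big].
\]
The vector computed in Algorithm~\ref{alg} minimizes $P(z)+\tau\|z-x\|^2$ over $z\ge0$, where $\tau=16C$.

\begin{lemma}\label{lem:model}
For all $z\ge0$, with $h=z-x$,
\[
\tfrac12\|\nabla L_\nu(z)-\nabla P(z)\|\le5C\|h\|,\qquad
|L_\nu(z)-L_\nu(x)-P(z)+P(x)|\le5C\|h\|^2 .
\]
\end{lemma}

\begin{proof}
The second bound follows from the first by integrating along the segment from $x$ to $z$. For the first, we may assume $x,z>0$ by continuity. (Only for $p=1$ can $x$ have zeros, and then $\beta$ is linear.) By \eqref{eq:grad}, with $\nu$ held fixed in $\beta$,
\[
\tfrac12(\nabla L_\nu-\nabla P)(z)_i=-\alpha\big(\LL(z)-\LL(x)\big)_i+\big(\beta_i(z)-\beta_i(x)\big)z_i^{q-1}
=\frac1{\delta_i}\sum_{e\ni i}w(e)R_{e,i},
\]
where $R_{e,i}$ collects the terms coming from $e$. By Jensen's inequality, the squared norm of this vector is at most $\sum_ew(e)\sum_{i\in e}R_{e,i}^2$. Writing $|h|_e=(\EE h^2)^{1/2}$, it is thus enough to show $|R_e|_e\le5C|h|_e$ on each hyperedge.

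\emph{Case $p\le2$.} Let $\zeta=\alpha(\mu-m)-\nu c_e\mu$ and $\sigma=\mu(z)/\mu(x)$. Both $\mu$ and $m$ are $1$-Lipschitz for $|\cdot|_e$, and $|z^{p-1}|_e\le\mu(z)^{p-1}$. Therefore
\[
|R_e|_e\le|h|_e+|\zeta(z)-\sigma^{p-1}\zeta(x)|
\le|h|_e+|\zeta(z)-\zeta(x)|+|\sigma^{p-1}-1|\,|\zeta(x)| .
\]
Here $|\zeta(z)-\zeta(x)|\le(2+|\nu|)|h|_e$, $|\sigma^{p-1}-1|\le|\sigma-1|\le|h|_e/\mu(x)$, and $|\zeta(x)|\le(1+|\nu|)\mu(x)$. The total is at most $(4+4r^2)|h|_e\le5C|h|_e$.

\emph{Case $p>2$.} Now $q=2$ and the terms with $\nu$ cancel. Let $t_i=x_i/\mu$ and $\theta_i(x)=(1-m/\mu)t_i^{p-2}$. Then
\[
R_{e,i}/\alpha=\mu(x)-\mu(z)+\big[z_i\theta_i(z)-x_i\theta_i(x)\big]-h_i\theta_i(x).
\]
Since $\EE t^p=1$, we have $0\le\theta_i\le t_i^{p-2}\le r$ and $|t^{p-1}|_e\le\sqrt r$. Also, $\mu$ is $\sqrt r$-Lipschitz. At any positive point, the derivative of $x\theta(x)=(\mu-m)t^{p-1}$ in the direction $h$ is
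\[
(\mu'-m')t^{p-1}+(p-1)(1-m/\mu)\big(t^{p-2}h-\mu't^{p-1}\big).
\]
Its norm is at most $2r|h|_e+2(p-1)r|h|_e$. Hence $|R_e|_e\le(\sqrt r+2pr+r)|h|_e\le5C|h|_e$.
\end{proof}

\subsection{Conclusion}

\emph{Uniqueness.} The feasible set is compact, so a minimizer $x_\star$ exists. It minimizes $f(x/\varphi(x))$ over all nonzero $x\ge0$. The gradient of this function at $x_\star$ is $\nabla L_\nu(x_\star)$, with $\nu$ given by \eqref{eq:nu} at $x_\star$. So $v=\frac12\nabla L_\nu(x_\star)$ satisfies $v\ge0$ and $\langle v,x_\star\rangle=0$. Lemma~\ref{lem:support} with $g=0$ gives
\begin{equation}\label{eq:growth}
f(x)-f(x_\star)\ge\frac\kappa{4r}\|x-x_\star\|^2\qquad\text{for all feasible }x .
\end{equation}
Thus $x_\star$ is unique. If $p>1$ and $(x_\star)_i=0$, then \eqref{eq:grad}, extended by continuity, gives $v_i\le-b_i<0$. Hence $x_\star>0$ for $p>1$.

\emph{Descent.} Let $x=x^{(k)}$, let $\nu$ and $z$ be as in the algorithm, and put $h=z-x$, $s=\varphi(z)$ and $\Delta=P(x)-P(z)$. The definition of $z$ and the triangle inequality give
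\begin{equation}\label{eq:Delta}
\Delta\ge16C\|h\|^2,\qquad |s-1|\le\|h\| .
\end{equation}
By Lemma~\ref{lem:model} and \eqref{eq:bounds},
\[
11C\|h\|^2\le L_\nu(x)-L_\nu(z)=f(x)-f(z)+\nu(s^2-1)\le2r^2(1+\|h\|)^2 .
\]
As $C\ge r^2$, this forces $\|h\|<1$. So $0<s<2$, the rescaling is well defined, and $\|z\|\le2r$. Using the two-homogeneity of $Q$ and $\nu=Q(x)-\langle b,x\rangle$, we find
\[
s^2\big(f(z/s)-f(x)\big)=L_\nu(z)-L_\nu(x)+(s-1)^2\langle b,x\rangle-2(s-1)\langle b,h\rangle .
\]
The last two terms sum to at most $(r^2+2r)\|h\|^2\le2C\|h\|^2$. The right side is therefore at most $-\Delta+7C\|h\|^2\le-\frac9{16}\Delta$. Since $s^2<4$,
\begin{equation}\label{eq:descent}
f(x^{(k)})-f(x^{(k+1)})\ge\Delta/8 .
\end{equation}

\emph{Bound on the excess loss.} By optimality of $z$, the vector $v=\frac12\nabla P(z)+\tau h$ satisfies $v\ge0$ and $\langle v,z\rangle=0$. By Lemma~\ref{lem:model}, $\frac12\nabla L_\nu(z)=v+g$ with $\|g\|\le21C\|h\|$. So \eqref{eq:Delta} gives $\|g\|^2\le28C\Delta$. We claim that
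\begin{equation}\label{eq:PL}
f(x)-f(x_\star)\le224\,Cr^2\kappa^{-2}\,\Delta .
\end{equation}
If $\|g\|\ge\kappa/2$, this follows from $f(x)\le2r^2\le8r^2\|g\|^2/\kappa^2$. Otherwise Lemma~\ref{lem:support} applies and gives $L_\nu(x_\star)\ge L_\nu(z)-4r\|g\|^2/\kappa$. Moreover $L_\nu(x)-L_\nu(z)\le2\Delta$ by Lemma~\ref{lem:model} and \eqref{eq:Delta}. Thus
\[
f(x)-f(x_\star)=L_\nu(x)-L_\nu(x_\star)\le(2+112\,Cr/\kappa)\,\Delta,
\]
which implies \eqref{eq:PL} because $\kappa\le r$. Since $8\cdot224<1800$, \eqref{eq:descent} and \eqref{eq:PL} give the contraction of the excess loss. The bound on the distance follows from \eqref{eq:growth} and \eqref{eq:bounds}.

\emph{No normalization.} Let $\nu=0$ and $x^{(k+1)}=z$. Lemma~\ref{lem:model} and the bounds $\Delta\ge16C\|h\|^2$ and $\|g\|^2\le28C\Delta$ did not use feasibility. They give $\Delta/2\le f(x)-f(z)\le2\Delta$. By Lemma~\ref{lem:convex}(i), $f-(1-\alpha)\|\cdot\|^2$ is convex. So $f$ has a unique minimizer on the orthant, and $f(z)-\min f\le\|g\|^2/(1-\alpha)$. Hence $f(x)-\min f\le30C\Delta/(1-\alpha)$, which gives the stated factor. Strong convexity then gives convergence of the iterates. \qed

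\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\subsection{The reduction}

An instance of positive one-in-three satisfiability is a set of $N$ triples of distinct Boolean variables. A triple is satisfied if exactly one of its variables is true. There is $\ep_0>0$ such that it is NP-hard to distinguish satisfiable (\emph{yes}) instances from \emph{no} instances, in which every assignment violates at least $\ep_0N$ triples. Indeed, the PCP theorem \cite{almss} gives the corresponding statement for 3-SAT, and a standard local replacement in the style of \cite{schaefer} preserves a constant gap. A clause $l_1\vee l_2\vee l_3$ becomes $\{\bar l_1,a,b\}$, $\{l_2,b,c\}$, $\{\bar l_3,c,d\}$. A negation is enforced by $\{y,\bar y,a'\}$, $\{y,\bar y,b'\}$, $\{a',b',c'\}$. All auxiliary variables are fresh for each clause.

In this appendix $\varphi^2=\sum_ew(e)\mu_e^2$, and we allow unnormalized inputs $u\ge0$. By homogeneity, the optimal value of \eqref{eq:P} is $\mathrm{val}/\varphi(u)^2$, where $\mathrm{val}=\min\{\ell(x):x\ge0,\ \varphi(x)=\varphi(u)\}$. For a fixed $\nu$, let
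\[
S(x)=\varphi(x)^2-\varphi(u)^2,\qquad \Lambda(x)=\ell(x)-\nu S(x).
\]
Because $\delta_i=\sum_{e\ni i}w(e)$, both functions are weighted sums over hyperedges. So they add up when hypergraphs are glued along nodes with equal inputs.

A \emph{gadget} is a fixed weighted hypergraph with an input for which $\Lambda$ is coercive on the orthant. Its minimizers are those of $\Lambda$. Below we find a number $\nu$ and two gadgets, a \emph{switch} with a minimizer $x^\circ$ and a \emph{reservoir} with a minimizer $x^\bullet$, such that
\begin{equation}\label{eq:signs}
\nu S(x^\circ)>0>\nu S(x^\bullet).
\end{equation}
From an instance we build a hypergraph by gluing copies of the switch. Each copy has a multiplicity, by which its weights are multiplied. The total multiplicity $M$ is independent of the instance, and for a constant $\eta>0$:
\begin{itemize}[noitemsep]
\item[(Y)] for a yes instance, some $x$ restricts to $x^\circ$ on every copy, up to symmetries of the switch;
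\item[(N)] for a no instance, $\Lambda(x)\ge M\Lambda(x^\circ)+\eta\ep_0$ for all $x\ge0$.
\end{itemize}

These properties imply the theorem. Add a disjoint reservoir with multiplicity $M'=-MS(x^\circ)/S(x^\bullet)>0$, and let $A=M\Lambda(x^\circ)+M'\Lambda(x^\bullet)$. On feasible points $\ell=\Lambda$. For a yes instance, the vector from (Y), extended by $x^\bullet$, has $S=0$, so $\mathrm{val}\le A$. For a no instance, $\mathrm{val}\ge A+\eta\ep_0$. The number $\varphi(u)>0$ does not depend on the instance, so the gap in \eqref{eq:P} is a constant.

It remains to make the data rational and positive. Change each weight by a factor in $[1-\ep',1+\ep']$ to make it rational. Then choose rational $U_i$ with $U_i/\sqrt{\delta_i}\in[u_i+\ep'/2,u_i+\ep']$. Only finitely many fixed real constants are involved, so this takes polynomial time. The total weight, the hyperedge sizes and the entries of $u$ are bounded independently of the instance. Hence so is $\mathrm{val}\le\ell(u)$, and so are $\|x\|$ and $\Omega(x)$ at an optimal $x$. By uniform continuity of the means, $\varphi(u)$ changes by $o(1)$ as $\ep'\to0$. An optimal point of either problem thus becomes feasible for the other after scaling by $1+o(1)$, and its loss changes by $o(1)$, uniformly in the instance. A small constant $\ep'$ therefore preserves half of the gap. All weights below are at least a constant times $1/N$, so $1/\kappa=O(\sqrt N)$.

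We record two formulas. For a single hyperedge of size $r$ and weight $1$, and $\nu=r\theta$, we have $\Lambda=r\psi_u+\text{const}$, where
\begin{equation}\label{eq:psi}
\psi_u(x)=\EE x^2+\lambda\VV-\theta\mu^2-2\EE ux
=(1+\lambda)\EE(x-\alpha\mu)^2+(\alpha-\theta)\mu^2-2\EE ux .
\end{equation}
At a minimizer with $\mu>0$, every positive entry satisfies
\begin{equation}\label{eq:stat}
(1+\lambda)x_i+\big(\lambda(\mu-m)-\theta\mu\big)(x_i/\mu)^{p-1}=u_i+\lambda\mu .
\end{equation}
For $p\notin\{1,2\}$, an equation $a_1t+a_2t^{p-1}=a_3$ with $a_3>0$ has at most two positive roots. This is because its left side is strictly convex, strictly concave or linear.

\subsection{The cases $p<1$ and $p>2$}

Both gadgets are single hyperedges of size $r\ge4$, and the switch has input $\one$. We first find $r$ and an open interval $I$ such that, for all $\theta\in I$, no constant vector minimizes $\psi_\one$, and the minimizers of a suitable reservoir have $\nu S<0$.

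\emph{Let $p<1$.} Take a bounded interval $I$ to the left of $-(1+\lambda)/(1-p)$. Since $\theta<0$, every $\psi_u$ is coercive. Clearly $0$ does not minimize $\psi_\one$. For $t>0$ and $\EE h=0$,
\[
\psi_\one(t\one+\ep h)=\psi_\one(t\one)+\ep^2\big(1+\lambda+\theta(1-p)\big)\EE h^2+O(\ep^3),
\]
so $t\one$ is not a minimizer either.

For the reservoir, take $u=(1+\lambda)a$ with $a=(r,0,\dots,0)$. Up to a constant, $\psi_u$ equals
\[
\chi(x)=(1+\lambda)\EE(x-a)^2-2\lambda m\mu+(\lambda-\theta)\mu^2 .
\]
As $r\to\infty$, we have $\mu(u)\to0$, and $\mu(a+t\one)\to t$ for fixed $t>0$. Thus $\chi(a+t\one)\to(1-\theta)t^2-2\lambda t$, which for small $t$ is negative, uniformly on $I$. On the other hand, let $\mu(x)\le\mu(u)$ and $d=(\EE(x-a)^2)^{1/2}$. Then $m\le1+d$, and
\[
\chi(x)\ge d^2-2\lambda(1+d)\mu(u)\ge-2\lambda\mu(u)-\lambda^2\mu(u)^2\to0 .
\]
So for large $r$ every minimizer has $S>0$, while $\nu<0$.

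\emph{Let $p>2$.} Put $\ep_1=\alpha^2/(4(1+\lambda))$ and $I=(\alpha-2\ep_1,\alpha-\ep_1)\subset(0,\alpha)$. Every $\psi_u$ is coercive by \eqref{eq:psi}. On constant vectors, $\psi_\one\ge-1/(1-\theta)>-(1+\lambda)$. Let $x$ have $r-1$ entries equal to $\alpha$, and one entry in $[1,r^{1/p}]$ chosen so that $\mu=1$. Then $\EE(x-\alpha)^2\le r^{2/p-1}$ and $m\ge\alpha$. For large $r$, this gives $\psi_\one(tx)\le3\ep_1t^2-2\alpha t$, whose minimum is $-\frac43(1+\lambda)$. So no constant vector is a minimizer.

For the reservoir, take $u=(r^{1/p},0,\dots,0)$, so that $\mu(u)=1$. A minimizer has $\psi_u\le0$, and hence $\ep_1\mu^2\le2\EE ux\le2r^{1/p-1/2}\mu$. For large $r$ this gives $S<0$, while $\nu>0$.

\emph{The minimizers of the switch.} In both cases, fix $\theta\in I$ at which the concave function $\theta\mapsto\min\psi_\one$ is differentiable. For each minimizer $x$, the number $-\mu(x)^2$ is a supergradient of this function, so all minimizers have the same $\mu$. Minimality along the ray through $x$ gives $\psi_\one(x)=-m(x)$, so they also have the same $m$. We deduce that they are all permutations of one vector.
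\begin{itemize}[noitemsep]
\item If $\mu>0$, then by \eqref{eq:stat} their positive entries lie in a common set of at most two numbers. For $p>0$, the multiplicities of these numbers are determined by $\sum_ix_i=rm$ and $\sum_ix_i^p=r\mu^p$. For $p\le0$ there are no zero entries, and the multiplicities are determined by $r$ and $m$.
\item If $\mu=0$, then $p\le0$, since $0$ is not a minimizer. Varying a positive entry keeps $\mu=0$, so every positive entry equals $1/(1+\lambda)$. Their number is determined by $m$.
\end{itemize}
Thus the minimizers are exactly the permutations of a nonconstant vector $x^\circ$ with at most three distinct values. Since $r\ge4$, we can order it so that $x^\circ_1\ne x^\circ_2=x^\circ_3$. As $\one$ is not a minimizer, $\Lambda(x^\circ)<\Lambda(\one)=0$, and so $\nu S(x^\circ)>0$. This completes \eqref{eq:signs}.

\emph{Gluing.} Take one node for each variable, and anchor nodes $v_1,\dots,v_r$. Use the following copies of the switch:
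\begin{itemize}[noitemsep]
\item $\{v_1,\dots,v_r\}$, with multiplicity $1$;
\item for each $i<j$ with $x^\circ_i=x^\circ_j$, the sets $B_{ij}\cup\{v_i\}$ and $B_{ij}\cup\{v_j\}$, with multiplicity $1$, where $B_{ij}$ consists of $r-1$ new nodes;
\item for each triple $T$, the set $T\cup\{v_4,\dots,v_r\}$, with multiplicity $1/N$.
\end{itemize}
For (Y), give $v_i$ the value $x^\circ_i$, true variables the value $x^\circ_1$ and false variables the value $x^\circ_2$. Give $B_{ij}$ the entries of $x^\circ$ other than the $i$-th.

For (N), round each entry of $x$ to a nearest value of $x^\circ$, obtaining $\hat x$. By coercivity and continuity there is $\eta>0$ such that any vector with $\Lambda<\Lambda(x^\circ)+\eta$ on the switch rounds to a permutation of $x^\circ$. If (N) fails at $x$, this happens on all copies of the first two kinds, and for more than $(1-\ep_0)N$ triples. The sets $B_{ij}$ force $\hat x(v_i)=\hat x(v_j)$ whenever $x^\circ_i=x^\circ_j$. The anchors carry as many distinct values as $x^\circ$, so the converse holds too. In particular $\hat x(v_1)\ne\hat x(v_2)=\hat x(v_3)$, and each of those triples carries these three values in some order. Declare a variable true if its rounded value is $\hat x(v_1)$. This violates fewer than $\ep_0N$ triples, a contradiction.

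\subsection{The case $1<p<2$}

Fix $\nu\in(2,2^{2/p})$ and take $r$ large, so that $\theta=\nu/r<\alpha$.

\emph{The reservoir} is one hyperedge of size $r$ with $u=(r^{1/p},0,\dots,0)$. It is a gadget by \eqref{eq:psi}. Suppose that a minimizer has $\mu\ge\mu(u)=1$, and put $t=x/\mu$. Since $\mu\ge m$, \eqref{eq:stat} gives $(1+\lambda)t_i\le u_i+\lambda+\theta t_i^{p-1}$, which also holds if $t_i=0$. Taking $p$-means and using $\mean_p(t^{p-1})\le1$, we get
\[
1+\lambda\le\mean_p(u+\lambda\one)+\theta .
\]
As $r\to\infty$, the right side tends to $(1+\lambda^p)^{1/p}<1+\lambda$. So for large $r$ every minimizer has $S<0$.

\emph{The switch} consists of a hyperedge $\{1,\dots,r\}$ of weight $1$ and three pendant edges $\{i,i'\}$, $i=1,2,3$, of weight $\omega$. We call $1,2,3$ the ports and write $\bar x=(x_1,x_2,x_3)$, with $\ell^j$ norm $|\bar x|_j$. The input is $1$ on the ports and $0$ elsewhere.

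The two-homogeneous part of $\Lambda$ on a pendant edge is $\omega K(x_i,x_{i'})$, where
\[
K(s,t)=s^2+t^2+2\lambda\VV(s,t)-\nu\mu(s,t)^2 .
\]
By the choice of $\nu$, $K(1,1)<0<K(0,1)$. So $K(s,t)\to\infty$ as $t\to\infty$, uniformly for bounded $s$, and $\min_tK(s,t)=-\gamma s^2$ for some $\gamma\in(0,\infty)$. Minimizing over the pendant nodes leaves, up to a constant,
\[
\Psi(x)=G(x)-\omega\gamma|\bar x|_2^2-2(1+\omega)|\bar x|_1,\qquad
G(x)=(1+\lambda)\sum_{i=1}^r(x_i-\alpha\mu)^2+(\alpha r-\nu)\mu^2 .
\]
The function $G$ is positive away from $0$. Hence $s_*=\min G(x)/|\bar x|_2^2$ is positive and attained, and the switch is a gadget whenever $\omega\gamma<s_*$.

We claim that for large $r$, every $x$ attaining $s_*$ has a port larger than $|\bar x|_1/2$. Normalize $|\bar x|_p=1$, so that $\mu\ge r^{-1/p}$. Expanding the three port terms gives
\[
G(x)=(1+\lambda)|\bar x|_2^2-2\lambda\mu|\bar x|_1+T,\qquad T\ge(\alpha r-\nu)\mu^2,
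\]
where $T$ depends only on $\mu$ and $x_4,\dots,x_r$. We have $2\lambda\mu|\bar x|_1\le6\lambda\mu\le\eta_rT$, with $\eta_r=6\lambda r^{1/p}/(\alpha r-\nu)\to0$. Replacing $\bar x$ by $(1,0,0)$ leaves $\mu$ and $T$ unchanged. Minimality therefore gives $(1-\eta_r)T/|\bar x|_2^2\le T$, and so
\[
1-\eta_r\le|\bar x|_2^2\le\big(\max_{i\le3}x_i\big)^{2-p}.
\]
Thus the largest port tends to $1$ and the other two tend to $0$. This proves the claim, and we now fix $r$.

Let $\omega\gamma$ increase to $s_*$. Testing multiples of a vector that attains $s_*$ shows that $\min\Psi\to-\infty$. At any minimizer of $\Psi$, minimality along the ray gives
\[
G(x)-\omega\gamma|\bar x|_2^2=(1+\omega)|\bar x|_1=-\min\Psi .
\]
So all minimizers have the same port sum $\Sigma$, with $\Sigma\to\infty$ and $G(x)/|\bar x|_2^2\to s_*$. The vectors $x/|\bar x|_2$ are bounded, and their limit points attain $s_*$. By the claim, we can fix $\omega$ so that every minimizer has one port above $\Sigma/2$, and hence two ports below $\Sigma/2$. Since $\varphi(x)\ge\Sigma/r$ while $\varphi(u)$ stays bounded, we can also ensure $S>0$. This gives \eqref{eq:signs}.

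Let $x^\circ$ be a minimizer. Its ports are positive, because the partial derivative of $\Psi$ at a zero port is negative. As in \eqref{eq:stat}, all three solve the same equation
\[
(1+\lambda-\omega\gamma)t+\big(\lambda(\mu-m)-\theta\mu\big)(t/\mu)^{p-1}=1+\omega+\lambda\mu .
\]
It has at most two positive roots, so the two small ports of $x^\circ$ are equal.

\emph{Gluing.} For each triple, take a copy of the switch with multiplicity $1/N$ and identify its ports with the three variables. For (Y), give true variables the large port value of $x^\circ$ and false variables the small one, and fill in the other nodes of each copy accordingly. For (N), coercivity gives $\eta>0$ such that any vector with $\Lambda<\Lambda(x^\circ)+\eta$ on the switch has exactly one port above $\Sigma/2$. If (N) fails at $x$, declare a variable true when its value exceeds $\Sigma/2$. This violates fewer than $\ep_0N$ triples, a contradiction. \qed

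\end{document}
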